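# Optimizing Adjacent Additively Decomposable Functions by Comparing Strings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a fitness function on circular strings of length $N$ over $q \ge 2$ symbols that is a sum of $N$ tabulated components, each reading $K+1$ consecutive symbols, where $1 \le K < N$. Thompson and Wright proved that an optimal string can be found in $O((\lfloor N/K\rfloor+1)\,q^{3K})$ unit-cost operations. We give a short proof of this theorem that builds no auxiliary optimization problem. Prefixes are filled out with zeros and ranked by the given fitness function, and among prefixes with the same first $K$ and last $K$ symbols only the fittest is kept. One cancellation shows that this never loses the optimal value. The method takes $O(NK^2q^{2K+1})$ operations, which is within the original bound. Given $K$ and the order of the positions, it finds an optimum even if it may only ask which of two strings is fitter.

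## 1 Introduction

A typical evolutionary algorithm learns about its fitness function by comparing complete strings. Exact algorithms for structured fitness functions usually work differently. They take the function apart, assemble another problem from the pieces, and solve that problem instead. Much of a correctness proof then goes into relating the two problems. This paper concerns a class of functions for which that step can be left out.

The class is the *adjacent model* of Thompson and Wright (1996), which contains the adjacent $NK$ landscapes of Kauffman (1993). The $N$ positions of a string lie on a circle, and each holds one of $q\ge2$ symbols. The fitness is a sum of $N$ components, one for each run of $K+1$ consecutive positions, where $1\le K<N$. The main theorem of Thompson and Wright (their Theorem 4.2) says that an optimal string can be computed from the tables of the components in $O((\lfloor N/K\rfloor+1)\,q^{3K})$ unit-cost operations. We prove that theorem from the definitions.

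An example shows the idea. Take $N=10$ and $K=2$, and consider the strings

$$01\;\mathbf{110}\;10\;{*}{*}{*} \qquad\text{and}\qquad 01\;\mathbf{001}\;10\;{*}{*}{*},$$

where the stars are to be filled in the same way in both. In either direction around the circle, two symbols stand between the bold symbols and the stars. No component reads both a bold symbol and a star, so the stars have no influence on which string is fitter. We can therefore put zeros in their place, compare the two strings now, and forget the loser.

The algorithm that results is a form of dynamic programming, and its ingredients are old. Section 2 credits them and says what the present proof saves.

## 2 Related Algorithms

Thompson and Wright first treat $K=1$, by repeatedly passing to a new fitness function on shorter strings. They reach larger $K$ by grouping symbols into a larger alphabet, and they need a further construction when $K$ does not divide $N$. They report that Weinberger (1995) independently found an algorithm similar to their algorithm for $K=1$. See also Wright, Thompson and Zhang (2000).

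Two standard methods give shorter proofs, the shortest that we know of. The first is the algorithm of Viterbi (1967), adapted to a circle as in the decoding of tail-biting codes (Ma and Wolf, 1986). One builds a weighted graph with $N+1$ layers of $q^K$ states and checks that strings correspond, with the right weights, to paths whose first and last states agree. One then justifies a longest-path recurrence and runs it once for each first state.

The second is variable elimination (Bertelè and Brioschi, 1972; Crama, Hansen and Jaumard, 1990). One replaces the components containing a variable by the maximum of their sum over that variable. One checks that the optimum is preserved and that an optimal string can be recovered. The new functions need not belong to the adjacent model, so one must also keep track of the variables on which they depend. Boros (2026) develops this method for binary polynomials, including those whose monomials are circular intervals.

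Each of these proofs defines a second problem, shows that it represents $f$, and solves it. The correctness proof below speaks only of the values of $f$ on complete strings. It needs no graph, no new fitness functions and no recurrence for optimal values. The components that wrap around the circle are handled like all the others.

Keeping one survivor in each class of partial solutions is the device used in Viterbi's algorithm. Mitten (1974) observed that dynamic programming can be driven by preferences instead of numbers. Doerr et al. (2011) give a general scheme for extending a population and deleting dominated members, and our algorithm is an instance of it. The cancellation of components in a difference of fitness values is the basis of linkage detection by probing (Heckendorn and Wright, 2004). Our contribution is to let the fitness of the zero-filled prefix choose the survivor, so that this cancellation is all that has to be checked. We have not seen the theorem proved in this way.

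## 3 Formalization

Let $\Sigma=\{0,1,\ldots,q-1\}$ with $q\ge2$, and let $1\le K<N$. An *adjacent-model* fitness function on $\Sigma^N$ has the form

$$f(x)=\sum_{i=0}^{N-1} f_i(x_i,x_{i+1},\ldots,x_{i+K}),$$

with subscripts taken mod $N$. Each $f_i$ is given as a table of real numbers. A string is *optimal* if it maximizes $f$. As in Thompson and Wright, an arithmetic operation, a comparison or a memory access costs one unit of time.

A *prefix* is a string $u$ of length $n\le N$, occupying positions $0,\ldots,n-1$. Its *middle* consists of the positions $j$ with $K\le j<n-K$. Its *ends* are the string left when the middle is deleted. This is the first $K$ and last $K$ symbols of $u$, or all of $u$ if $n\le 2K$. We write $\overline{u}=u0\cdots0$ for $u$ filled out with zeros to length $N$.

## 4 A Polynomial Algorithm

### 4.1 Comparing prefixes

The plan is to grow prefixes one symbol at a time and discard those that are not needed. The following theorem says which may be discarded.

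**Theorem 4.1** *Let $f$ be an adjacent-model fitness function, and let $u$ and $v$ be prefixes of length $n$ with the same ends. Then for every $w\in\Sigma^{N-n}$,*

$$f(vw)-f(uw)=f(\overline{v})-f(\overline{u}).$$

*Proof.* A component that reads a middle position $j$ reads only positions from $j-K\ge0$ to $j+K<n$. Thus

$$\text{no component reads both the middle and a position outside the prefix.}\tag{1}$$

The strings $vw$ and $uw$ differ only in the middle, so the components that do not read the middle cancel in $f(vw)-f(uw)$. By (1), the others do not read $w$. Hence $w$ may be replaced by zeros. $\square$

This suggests the following algorithm, in which ties are broken arbitrarily.

> **Optimize**($f$)
>
> /// Prefixes are ranked by $f(\overline u)$.
>
> $P\leftarrow\{\text{the empty string}\}$
>
> **repeat** $N$ **times**
>
> $\qquad P\leftarrow\{ua : u\in P,\ a\in\Sigma\}$
>
> $\qquad$ among members of $P$ with the same ends, keep only one of highest rank
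>
> **return** a member of $P$ of highest rank

**Algorithm 1**

### 4.2 The adjacent case

The next theorem includes Theorem 4.2 of Thompson and Wright. They state the second bound with $\Theta$, as the running time of their algorithm.

**Theorem 4.2** *Let $f$ be an adjacent-model fitness function with $q\ge2$ and $1\le K<N$, and let $Q=\lfloor N/K\rfloor$. Algorithm 1 returns an optimal string. With unit-cost operations it can be run in time $O(NK^2q^{2K+1})$, and hence in time $O((Q+1)\,q^{3K})$. The implied constants are absolute.*

*Proof.* The set $P$ always contains a prefix of an optimal string. This holds at the start, and it is preserved when we append a symbol in all possible ways. If $uw$ is optimal and $u$ is discarded in favor of $v$, then $f(vw)\ge f(uw)$ by Theorem 4.1, so $vw$ is optimal too. After $N$ rounds, $P$ therefore contains an optimal string, and the algorithm returns one.

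At most $q^{2K}$ prefixes survive a round, so at most $Nq^{2K+1}$ are created in all. Store a prefix as its ends, its rank and a pointer to its parent. The ends of $ua$ are determined by $a$ and the ends of $u$. The strings $\overline{ua}$ and $\overline u$ differ at most in the position just after $u$, so the rank is updated by re-evaluating the $K+1$ components that read this position. By (1), they read nothing of $u$ but its ends. Thus a prefix costs $O(K^2)$ time, including its comparison with the best so far in an array indexed by ends. Computing the first rank $f(0\cdots0)$ and reading the answer along the pointers take $O(NK)$ time.

The total is $O(NK^2q^{2K+1})$. The second bound follows because $N<(Q+1)K$ and $K^3\le 8\cdot2^{K-1}\le 8q^{K-1}$. $\square$

**Corollary 4.3** *Fix the alphabet and a constant $C>0$. With unit-cost operations, adjacent-model fitness functions with $K\le C\log_2N$ can be optimized in time polynomial in $N$.*

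*Proof.* We have $(Q+1)\,q^{3K}\le 2N^{1+3C\log_2q}$. $\square$

The tables were used only to compute ranks quickly, so the same proof gives a result that does not need them.

**Corollary 4.4** *Let $f$ be an unknown adjacent-model fitness function, with $N$, $K$, $\Sigma$ and the order of the positions known. An optimal string can be found by asking at most $Nq^{2K+1}$ questions of the form "is $f(x)\le f(y)$?", with $x,y\in\Sigma^N$.*

*Proof.* Every choice in Algorithm 1, including the last, can be made by such questions. Each question eliminates one of the at most $Nq^{2K+1}$ prefixes created. $\square$

## 5 NP-Completeness

Thompson and Wright also show that the problem is hard without adjacency. We include this for completeness and claim no simplification: the argument is theirs, with cuts in place of 2-CNF formulas.

**Theorem 5.1** *Fix an alphabet with $q\ge2$. Given an integer $t$ and a sum $f$ of $N$ tabulated nonnegative integer components, each reading two arbitrary positions, it is NP-complete to decide whether $f(x)\ge t$ for some $x\in\Sigma^N$.*

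*Proof.* The string $x$ is a certificate. Garey, Johnson and Stockmeyer (1976) proved that it is NP-complete to decide, given a graph $(V,E)$ and an integer $t$, whether some $S\subseteq V$ contains exactly one endpoint of each of at least $t$ edges. Put $N=\max(|V|,|E|,2)$ and give each vertex its own position. For each edge, take a component equal to 1 if exactly one of its endpoints holds the symbol 0, and equal to 0 otherwise. Let any remaining components be zero. Then $f(x)$ counts the edges leaving $S=\{v\in V:x_v=0\}$, and every $S$ arises from some $x$. $\square$

## 6 Conclusion

The theorem of Thompson and Wright follows from one property of the adjacent model: two prefixes of equal length with the same ends are ranked in the same way by every common completion. Any one completion can therefore do the ranking, and the algorithm never has to replace $f$ by another problem. The same argument covers every $1\le K<N$, whether or not $K$ divides $N$.

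We do not claim a faster algorithm than the standard ones. A careful implementation of the circular Viterbi algorithm takes $O(Nq^{2K+1})$ time, which is smaller than our bound by a factor of $K^2$. The gain is in how little must be defined and verified. It shows in Corollary 4.4: the algorithms based on paths or elimination add up entries of the tables, while Algorithm 1 needs only the order in which $f$ places the strings.
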